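\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\vspace{1mm}\noindent\textbf{#1}.}

\begin{document}
\title{The Approximability of $k$-Regret Minimization\\ Is $\sqrt d$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-regret minimization query selects $k$ points of a $d$-dimensional dataset so that every user with a linear utility function finds a nearly best point among them. The problem is NP-hard. Published algorithms either exceed the budget $k$ or give no multiplicative guarantee on the regret. We determine the best approximation ratio achievable in polynomial time, up to logarithmic factors. First, we give a randomized algorithm, based on preselection and sampling, that returns at most $k$ points whose maximum regret ratio is $O(\sqrt d\log d+\log^*k)$ times the optimum. Its running time is polynomial even when $d$ is part of the input. Second, we prove that no polynomial-time algorithm achieves the ratio $O(\sqrt d/\log^7 d)$, unless \textsc{Clique} has a randomized fixed-parameter algorithm.
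\end{abstract}

\section{Introduction}

A service that can display only a few items must choose them without knowing how a user weighs their attributes. Nanongkai et al.~\cite{nanongkai} formalized this task as the $k$-regret minimization query. A user's \emph{regret ratio} is the fraction of utility lost by choosing from the $k$ displayed points rather than from the whole dataset. The query asks for $k$ points that minimize the largest regret ratio over all nonnegative linear utility functions. We write $\OPT$ for this minimum.

Computing $\OPT$ is NP-hard already for $d=3$~\cite{cao}, so one asks how close an efficient algorithm can come to it. Coreset methods and \textsc{Sphere} achieve regret $O(k^{-2/(d-1)})$ for fixed $d$~\cite{cao,agarwal,sphere}, but a particular dataset may admit much less. Hitting-set methods achieve regret $2\,\OPT$ for fixed $d$, but return $O(k\log k)$ points~\cite{agarwal}.

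Zheng et al.~\cite{zheng} asked for an approximation ratio that holds at the prescribed output size. They studied greedy algorithms with preselection and sampling, and measured quality by the \emph{happiness ratio}, which is one minus the regret ratio. Their bounds depend on a submodularity ratio, which can vanish. Moreover, a constant factor for happiness says little about regret when $\OPT$ is small. For the regret itself, the greedy algorithm has no finite approximation ratio (Example~\ref{ex:greedy}).

We answer their question for the regret. The difficulty is that an omitted point may be represented by a mixture of about $d$ selected points. Keeping the whole mixture costs a factor $d$ in size, and keeping only its heaviest member costs a factor $d$ in regret. We show that these two losses can be balanced at about $\sqrt d$ with no increase in size, and that this balance is essentially optimal.

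\para{Contributions}
\begin{itemize}
\item We give a polynomial-time algorithm that returns at most $k$ points with regret $O(\sqrt d\log d+\log^*k)\cdot\OPT$ (Theorem~\ref{thm:upper}). The hidden constant is absolute, and no assumption is made on the data.
\item We rule out the ratio $O(\sqrt d/\log^7d)$ under the randomized form of $\mathrm{FPT}\ne\mathrm{W[1]}$ (Theorem~\ref{thm:lower}). The hard instances satisfy $\log^*k\le\log d$, so on them the two bounds differ by a factor $O(\log^8d)$.
\end{itemize}

\para{Road map} Section~\ref{sec:prelim} defines the problem and the basic tools. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We first state the problem and then describe regret in terms of probability distributions on the data. Table~\ref{tab:not} lists the main symbols. We write $\log$ for $\log_2$, and $\log^*k$ for the least $j\ge1$ such that $j$ applications of $\log$ bring $k$ to at most $1$. For a weight vector $\lambda$ and a set $S$, we write $\lambda(S)=\sum_{p\in S}\lambda_p$.

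\begin{table}[t]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{|c|l|}\hline
Symbol & Description\\\hline\hline
$D,n,d,k$ & dataset, its size, its dimension, output budget\\\hline
$\mathcal U$ & normalized linear utility functions\\\hline
$\ell_u(S)$ & regret ratio of $S$ for the user $u$\\\hline
$R(S)$ & maximum regret ratio of $S$\\\hline
$S^*,\OPT$ & an optimal set and its regret\\\hline
$w_r(q,p)$ & largest weight of $p$ in an $r$-cover of $q$\\\hline
$F,Z$ & preselected points, and the points they capture\\\hline
\end{tabular}
\end{table}

\subsection{K-Regret Minimization}

The input is a set $D$ of $n$ points with $d\ge2$ positive rational coordinates, and an integer $1\le k\le n$.

\para{Regret ratio} Scaling a utility function does not change its regret ratio, so we let
\[
\mathcal U=\{u\in\mathbb R^d_{\ge0}:\ \max_{p\in D}u\cdot p=1\}.
\]
For $u\in\mathcal U$, put $\ell_u(p)=1-u\cdot p\in[0,1]$ and $\ell_u(S)=\min_{p\in S}\ell_u(p)$, with $\ell_u(\emptyset)=\infty$. The maximum regret ratio of $S$ is $R(S)=\max_{u\in\mathcal U}\ell_u(S)$.

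\para{Problem definition} Let $S^*$ minimize $R(S)$ over all $S\subseteq D$ with $|S|\le k$, and let $\OPT=R(S^*)$. An algorithm has \emph{ratio} $\alpha$ if it returns $S\subseteq D$ with $|S|\le k$ and $R(S)\le\alpha\,\OPT$.

\begin{example}\label{ex:greedy}
Let $k=2$, $0<\eta\le0.1$, and $D=\{(1,\eta),(1-\eta,0.8),(0.5,1)\}$. The last two points have regret at most $\eta$. The greedy algorithm of~\cite{nanongkai,zheng} preselects the first point, which has the largest first coordinate, and then adds the third. For equal attribute weights its regret is $1-1.5/(1.8-\eta)>0.1$. Its ratio is therefore unbounded as $\eta\to0$.
\end{example}

\subsection{Covers and Their Properties}

For $r\ge0$, an \emph{$r$-cover} of $q\in D$ is a probability distribution $\lambda$ on $D$ such that
\begin{equation}\label{eq:cover}
\sum_p\lambda_p\ell_u(p)\le\ell_u(q)+r\qquad\text{for all }u\in\mathcal U.
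\end{equation}
The point mass at $q$ is a $0$-cover, and a mixture of $r$-covers is an $r$-cover. By the separation theorem, \eqref{eq:cover} is equivalent to
\begin{equation}\label{eq:primal}
q\in\sum_p\lambda_pp+r\conv(D)-\mathbb R^d_{\ge0}.
\end{equation}
Hence we can optimize over covers with a linear program (LP) of polynomial size. In particular, we can compute
\[
w_r(q,p)=\max\{\lambda_p:\ \lambda\text{ is an $r$-cover of }q\}.
\]

\begin{lemma}\label{lem:basic}
(a) $R(S)\le r$ if and only if every $q\in D$ has an $r$-cover supported on $S$. For $r\le1$, this holds if and only if, for every $q\in D$, some point of $\conv(S)$ is coordinatewise at least $(1-r)q$.

(b) If every $q\in T$ has an $r$-cover with weight at least $\theta>0$ on $S$, then $R(S)\le(R(T)+r)/\theta$.

(c) Let a random walk start at $q$ and draw each new point from an $r$-cover of its current point. If $\tau$ is a stopping time with finite mean, then the law of the point at time $\tau$ is an $(r\,\mathbf E\tau)$-cover of $q$.
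\end{lemma}

\begin{proof}
(a) The cases $S=\emptyset$ and $r>1$ are immediate. If $R(S)\le r\le1$, then $\max_{p\in S}u\cdot p\ge(1-r)u\cdot q$ for all $u\ge0$. Separation gives a distribution $\lambda$ on $S$ with $\sum_p\lambda_pp\ge(1-r)q$. Such a $\lambda$ is an $r$-cover by~\eqref{eq:primal}. Finally, if all points have $r$-covers on $S$, apply~\eqref{eq:cover} to a point with $\ell_u(q)=0$ to get $\ell_u(S)\le r$.

(b) Given $u$, choose $q\in T$ with $\ell_u(q)\le R(T)$. The left side of~\eqref{eq:cover} is at least $\theta\ell_u(S)$.

(c) If $X_t$ denotes the walk, then $\ell_u(X_t)-rt$ is a supermartingale with bounded increments. Apply optional stopping.
\end{proof}

By part (a), $R(S)$ can be computed with $n$ LPs.

\subsection{Fractional Solutions}

Let $Z\subseteq D$ be a set of points that are treated as free. A \emph{$(Z,r,h)$-solution} consists of a vector $x\in\mathbb R^D_{\ge0}$ with $x(D)=h$ and an $r$-cover $y^q$ of each $q\in D$, such that
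\[
y^q_p\le x_p\qquad(q\in D,\ p\notin Z).
\]
It is \emph{strong} if it satisfies the tighter constraints
\begin{equation}\label{eq:strong}
y^q_p\le w_r(q,p)\,x_p\qquad(q\in D,\ p\notin Z).
\end{equation}
An LP finds a solution of either kind if one exists. Increasing $x$ preserves the inequalities, so a construction with $x(D)\le h$ suffices for existence. A \emph{draw} from a solution is a random point with law $x/h$. All draws are independent.

\begin{lemma}\label{lem:cap}
In a $(Z,r,h)$-solution, every $u\in\mathcal U$ with $\ell_u(Z)>2r$ satisfies $x(\{p:\ell_u(p)\le2r\})\ge1/2$. In particular, $h<1/2$ implies $R(Z)\le2r$.
\end{lemma}

\begin{proof}
Choose $q$ with $\ell_u(q)=0$. By~\eqref{eq:cover} and Markov's inequality, $y^q$ has weight at least $1/2$ on $\{p:\ell_u(p)\le2r\}$. This set avoids $Z$, so $x\ge y^q$ on it.
\end{proof}

\section{The Approximation Algorithm}\label{sec:alg}

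We assume for now that a number $\rho\ge\OPT$ is given. The algorithm has three stages. Preselection yields a fractional solution whose mass is below the remaining budget by a factor $\Theta(\log d)$. A first sample uses this slack to lower the mass to an $O(d^{-2})$ fraction of the budget, at the price of a factor $O(\sqrt d)$ in regret. The remaining mass is then small enough to be rounded directly. The parameters are
\[
s=\lceil\sqrt d\rceil,\quad L=\lceil216\ln(15d)\rceil,\quad J=108L,\quad\sigma=2J\rho.
\]

\subsection{Preselection}

A point $f$ \emph{captures} the set
\[
C(f)=\{q\in D:\ w_\sigma(q,f)\ge1/2\}.
\]
Start with $F=Z=\emptyset$. As long as some $f\in D$ satisfies
\begin{equation}\label{eq:test}
R\bigl(Z\cup(D\setminus C(f))\bigr)>\rho,
\end{equation}
add $f$ to $F$ and add $C(f)$ to $Z$. Each iteration enlarges $Z$, since $R(D)=0$. At the end, put $k'=k-|F|$. The preselected points play the role of the center-capturing vertices of~\cite{pv}.

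\begin{lemma}\label{lem:pre}
After preselection, $k'\ge0$, and there exist a $(Z,\rho,k')$-solution and a strong $(Z,\sigma,2k'/J)$-solution.
\end{lemma}

\begin{proof}
When~\eqref{eq:test} holds, $S^*$ must meet $C(f)\setminus Z$, because $R(S^*)\le\rho$. Each iteration therefore moves a new point of $S^*$ into $Z$, and at the end $O=S^*\setminus Z$ has at most $k'$ points. Every $q$ has a $\rho$-cover $c^q$ supported on $Z\cup O$. These covers and the indicator vector of $O$ give the first solution.

At termination,~\eqref{eq:test} fails for every $f$. Thus every $f$ has a $\rho$-cover $e^f$ supported on $Z\cup(D\setminus C(f))$. For $z\in Z$, take both $c^z$ and $e^z$ to be the point mass at $z$. Starting from $q$, run the walk
\[
X_1\sim c^q,\qquad Y_i\sim e^{X_i},\qquad X_{i+1}\sim c^{Y_i}
\]
up to $X_J$. It has fewer than $2J$ steps, and every $X_i$ lies in $Z\cup O$.

Fix $p\in O$, and call an index $i\le J$ with $X_i=p$ a \emph{visit}. Stop the walk at the first visit, or at $X_J$ if there is none. By Lemma~\ref{lem:basic}(c), the resulting law is a $\sigma$-cover of $q$. Hence a visit occurs with probability at most $w_\sigma(q,p)$.

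After a visit $i<J$, either $Y_i\in Z$ and there is no further visit, or $Y_i\notin C(p)$. In the second case, the same argument started at $Y_i$ bounds the probability of a further visit by $w_\sigma(Y_i,p)<1/2$. The expected number of visits is therefore at most $2w_\sigma(q,p)$.

Let $y^q$ be the average of the laws of $X_1,\dots,X_J$. It is a $\sigma$-cover of $q$ supported on $Z\cup O$, and $y^q_p\le(2/J)\,w_\sigma(q,p)$ for $p\in O$. Setting $x_p=2/J$ on $O$ gives~\eqref{eq:strong}.
\end{proof}

\subsection{Rounding via Sampling}

The next lemma uses the symmetry argument familiar from randomized linear programming~\cite{clarkson95,gw}. It is a variant of the fact that $O(d/\beta)$ random points are likely to enclose a given point of halfspace depth $\beta$~\cite{hlo}.

\begin{lemma}\label{lem:sample}
Let $q\in D$, $Z,A\subseteq D$, $r\ge0$ and $\theta,\beta\in(0,1]$, and let $\pi$ be a distribution on $D$. Suppose that
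\[
\pi(\{p\in A:\ell_u(p)<t\})\ge\beta
\]
whenever $u\in\mathcal U$ and $(\ell_u(q)+r)/\theta<t\le\ell_u(Z)$. Let $W$ consist of $M\ge2(d+1)/\beta$ independent points with law $\pi$. With probability at least $1/2$, the point $q$ has an $r$-cover with weight at least $\theta$ on $Z\cup(W\cap A)$.
\end{lemma}

\begin{proof}
For $S\subseteq D$, let $\phi(S)$ be the Euclidean distance from $q$ to
\[
K(S)=\theta\conv(S)+(1-\theta+r)\conv(D)-\mathbb R^d_{\ge0},
\]
with $\phi(\emptyset)=\infty$. By~\eqref{eq:primal}, $\phi(S)=0$ exactly when $q$ has an $r$-cover with weight at least $\theta$ on $S$.

Suppose $Z\subseteq S$ and $0<\phi(S)<\infty$, and let $z$ be the point of $K(S)$ nearest to $q$. Since $K(S)$ is closed downward, $q-z\ge0$. Scale this vector to obtain $u\in\mathcal U$. The point $z$ maximizes $u$ over $K(S)$, so
\[
1+r-\theta\ell_u(S)=u\cdot z<u\cdot q=1-\ell_u(q).
\]
Thus the hypothesis applies with $t=\ell_u(S)$. If $\ell_u(p)<t$, then $K(S\cup\{p\})$ contains $z$ and a point $z'$ with $u\cdot z'>u\cdot z$. Moving from $z$ toward $z'$ decreases the distance to $q$. Hence a new random point lies in $A$ and decreases $\phi$ with probability at least $\beta$. This also holds for $S=Z=\emptyset$, where the hypothesis gives $\pi(A)\ge\beta$.

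Now take $M+1$ random points, and let $S_i$ consist of $Z$ and those of the first $i$ points that lie in $A$. By Carath\'eodory's theorem, the nearest point of $K(S_{M+1})$ needs at most $d+1$ members of $S_{M+1}$ in its first summand. So there are at most $d+1$ indices whose deletion increases $\phi$. By symmetry,
\[
\beta\Pr[\phi(S_M)>0]\le\Pr[\phi(S_{M+1})<\phi(S_M)]\le\frac{d+1}{M+1}.
\]
The right side is at most $\beta/2$.
\end{proof}

A first consequence is a rounding that loses a factor $O(d)$ in size. Part (b) follows the recursive covering scheme of~\cite{pv,archer}.

\begin{lemma}\label{lem:round}
Fix a $(Z,r,h)$-solution with $1/2\le h\le k$, and let $M=\lceil4(d+1)h\rceil$, so that $M\le7dh$.

(a) Let $q\in D$ and let $W$ consist of $jM$ draws. With probability at least $1-2^{-j}$, the point $q$ has a $2r$-cover supported on $Z\cup W$.

(b) In expected polynomial time we can find $T\subseteq D$ with $|T|\le8M$ and $R(Z\cup T)=O(r\log^*k)$.
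\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:cap}, the hypothesis of Lemma~\ref{lem:sample} holds with $A=D$, $\theta=1$, $\beta=1/(2h)$, and $2r$ in place of $r$. Apply that lemma to $j$ independent batches.

(b) We use the $\varepsilon$-net theorem~\cite{hw,behw}: for any distribution on $\mathbb R^d$, a sample of size $O((d/\beta)\log(2/\beta))$ meets every halfspace of mass at least $\beta$, with probability at least $1/2$. Take $\beta=1/(2h)$. By Lemma~\ref{lem:cap}, we obtain a set $T$ with $|T|=O(M\log 2k)$ and $R(Z\cup T)\le2r$.

While $\nu=|T|/M$ exceeds $8$, draw $W$ as in (a) with $j=\lceil\log\nu\rceil+1$. The expected number of points of $T$ without a $2r$-cover on $Z\cup W$ is at most $M/2$. With probability at least $1/2$, there are at most $M$ of them. Replace $T$ by these points together with $W$. The new size is at most $(\log\nu+3)M$, and $R(Z\cup T)$ grows by at most $2r$ by Lemma~\ref{lem:basic}(b).

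There are $O(\log^*k)$ rounds. The success of each random step can be tested by LPs, and a failed step is repeated.
\end{proof}

The main step shows that, for a strong solution, only $O(h)$ draws are needed to obtain weight $\Omega(1/\sqrt d)$.

\begin{lemma}\label{lem:sqrt}
Fix a strong $(Z,\sigma,h)$-solution with $h>0$ and a point $q\in D$. Let $G$ consist of $\lceil16h\rceil$ draws. With probability at least $1/72$, the point $q$ has a $\sigma$-cover with weight at least $1/(16s)$ on $Z\cup G$.
\end{lemma}

\begin{proof}
Let $P=\{p\notin Z:w_\sigma(q,p)\ge1/s\}$ and $A=D\setminus(Z\cup P)$.

\emph{Case 1: $y^q(P)\ge1/2$.} Then $x(P)\ge1/2$, so $G$ meets $P$ with probability at least $1-e^{-8}$. One point of $P$ suffices.

\emph{Case 2: $y^q(P)<1/2$.} Suppose $4(\ell_u(q)+\sigma)<t\le\ell_u(Z)$, and let $I=\{p:\ell_u(p)<t\}$. Markov's inequality gives $y^q(I)\ge3/4$. Since $I$ avoids $Z$, we have $y^q(I\cap A)\ge1/4$. On $A$, constraint~\eqref{eq:strong} gives $x_p\ge s\,y^q_p$. Therefore $x(I\cap A)\ge s/4$.

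Lemma~\ref{lem:sample} thus applies with $\theta=1/4$ and $\beta=s/(4h)$. Let $W$ consist of $s\lceil16h\rceil$ draws. This is enough, because $2s^2\ge d+1$. With probability at least $1/2$, the point $q$ has a $\sigma$-cover $\lambda$ with $\lambda(Z\cup(W\cap A))\ge1/4$.

We may generate $G$ by keeping a uniformly random $1/s$ fraction of the draws of $W$. Condition on a successful $W$ and fix $\lambda$. If $\lambda(Z)\ge1/8$, we are done. Otherwise $a=\lambda(W\cap A)\ge1/8$. Assign the weight $\lambda_p$ of each $p\in W\cap A$ to its first occurrence among the draws. Each such weight is at most $w_\sigma(q,p)<1/s$.

Let $X$ be the total weight of the draws that are kept. One draw is kept with probability $1/s$, and two given draws with probability at most $1/s^2$. Hence
\[
\mathbf EX=a/s,\qquad \mathbf EX^2\le(a+a^2)/s^2.
\]
The Paley--Zygmund inequality gives
\[
\Pr\Bigl[X\ge\frac a{2s}\Bigr]\ge\frac{a}{4(1+a)}\ge\frac1{36}.
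\]
On this event $\lambda(G)\ge1/(16s)$.
\end{proof}

We next turn these small weights into a fractional solution of very small mass.

\begin{lemma}\label{lem:shrink}
Fix a strong $(Z,\sigma,h)$-solution with $h>0$, and let $G$ consist of $L\lceil16h\rceil$ draws. With probability at least $1/2$, there is a $(Z\cup G,\,32s\sigma,\,h/(105d^2))$-solution.
\end{lemma}

\begin{proof}
Call $p$ \emph{good} if it has a $\sigma$-cover $\lambda^p$ with weight at least $1/(16s)$ on $Z\cup G$. Let $B$ be the set of the other points. By Lemma~\ref{lem:sqrt}, each point lies in $B$ with probability at most $e^{-L/72}\le(15d)^{-3}$. So with probability at least $1/2$, we have $x(B)\le2h(15d)^{-3}$. Fix such a $G$.

Start a walk at any $q$ and repeat the following cycle.
\begin{enumerate}
\item From the current point $q'$, move to $p\sim y^{q'}$. Stop if $p\in B$.
\item Move to a point drawn from $\lambda^p$. Stop if it lies in $Z\cup G$.
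\end{enumerate}
Each cycle stops the walk with probability at least $1/(16s)$, so the expected number of cycles is at most $16s$. By Lemma~\ref{lem:basic}(c), the law of the final point is a $32s\sigma$-cover of $q$. It is supported on $Z\cup G\cup B$.

A point $p\in B$ lies outside $Z\cup G$, so the walk can stop there only in step~1. In each cycle this has conditional probability at most $x_p$. The cover therefore puts weight at most $16s\,x_p$ on $p$. Define $x'_p=16s\,x_p$ on $B$ and $x'_p=0$ elsewhere. Since $s\le d$,
\[
x'(D)\le32dh(15d)^{-3}\le h/(105d^2).\qedhere
\]
\end{proof}

\subsection{Approximation Guarantee}

Algorithm~\ref{alg:main} combines these steps.

\begin{algorithm}[t]
\footnotesize
\KwIn{A dataset $D$, a budget $k$, and a guess $\rho$.}
\KwOut{At most $k$ points of $D$.}
Compute $F$ and $Z$ by preselection\;
Set $k'=k-|F|$, $h=2k'/J$ and $h'=k'/(105d^2)$\;
\lIf{$h<1/2$}{\Return $F$}
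Compute a strong $(Z,\sigma,h)$-solution. Let $G$ consist of $L\lceil16h\rceil$ draws from it. Redraw $G$ until a $(Z\cup G,32s\sigma,h')$-solution exists\;
\lIf{$h'<1/2$}{\Return $F\cup G$}
Apply Lemma~\ref{lem:round}(b) to a $(Z,\rho,k')$-solution to obtain $T$\;
Let $W$ consist of $5d\lceil4(d+1)h'\rceil$ draws from a $(Z\cup G,32s\sigma,h')$-solution. Let $T'$ be the set of points of $T$ with no $64s\sigma$-cover supported on $Z\cup G\cup W$. Redraw $W$ until $|T'|\le k'/3$\;
\Return $F\cup G\cup W\cup T'$\;
\caption{\textsc{PreselectAndSample}$(D,k,\rho)$}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a randomized algorithm that runs in time polynomial in the bit length of the input and returns $S\subseteq D$ with $|S|\le k$ such that, with probability at least $1-2^{-n}$,
\[
R(S)=O\bigl(\sqrt d\log d+\log^*k\bigr)\cdot\OPT.
\]
\end{theorem}

\begin{proof}
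Consider Algorithm~\ref{alg:main} with $\rho\ge\OPT$.

\emph{Termination.} The initial fractional solutions in Lines 4 and 6 exist by Lemma~\ref{lem:pre}. An attempt in Line 4 succeeds with probability at least $1/2$, by Lemma~\ref{lem:shrink} and $h\le k'$. In Line 7 we have $|T|\le56dk'$, so Lemma~\ref{lem:round}(a) gives
\[
\mathbf E|T'|\le56dk'\,2^{-5d}\le k'/6.
\]
An attempt there also succeeds with probability at least $1/2$.

\emph{Size.} If Line 4 is reached, then $h\ge1/2$ and $|G|\le18hL=k'/3$. If Line 7 is reached, then $h'\ge1/2$ and $|W|\le35d^2h'=k'/3$. Since $|T'|\le k'/3$, the output $S$ has at most $|F|+k'=k$ points.

\emph{Regret.} If the algorithm returns in Line 3 or 5, Lemma~\ref{lem:cap} gives $R(Z\cup S)\le64s\sigma$. Otherwise every point of $Z\cup T$ has a $64s\sigma$-cover supported on $Z\cup S$. In all cases,
\[
R(Z\cup S)\le O(\rho\log^*k)+64s\sigma.
\]
Every point of $Z$ has a $\sigma$-cover with weight at least $1/2$ on $F\subseteq S$. Lemma~\ref{lem:basic}(b) now gives
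\[
R(S)\le2\bigl(R(Z\cup S)+\sigma\bigr)=O\bigl(\sqrt d\log d+\log^*k\bigr)\rho.
\]

\emph{Choice of $\rho$.} The value $\OPT$ is the optimum of an LP with coefficients from the input. It is therefore either $0$ or at least $2^{-b}$, where $b$ is a fixed polynomial in the input length. Run the algorithm for every $\rho\in\{0,2^{-b},2^{-b+1},\dots,1\}$. Abort a run if $k'<0$, if a required LP is infeasible, or if a random step fails $c_0n$ times, for a large constant $c_0$. Return the best set found, or any single point if all runs abort. One guess satisfies $\OPT\le\rho\le2\,\OPT$, and its run is completed with probability at least $1-2^{-n}$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We now show that the factor $\sqrt d$ is necessary. The \textsc{Clique} problem asks whether a graph on $N$ vertices has $c$ pairwise adjacent vertices. It is W[1]-complete with parameter $c$~\cite{df}. Our assumption is that no bounded-error randomized algorithm solves it in time $\psi(c)N^{O(1)}$ with $\psi$ computable. This follows from the randomized Exponential Time Hypothesis~\cite{chkx}. The symbols introduced in this section are independent of those in Section~\ref{sec:alg}.

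The dataset has two kinds of points. \emph{Suppliers} encode edges, and every good solution must contain all of them. \emph{Tests} encode short fingerprints of $c$ vertices, and the budget leaves room for $m$ tests. A test has a deficit in some coordinates, which suppliers can fill. The edges of a clique fill the deficits of $m$ tests at once. Without a clique, a unit of supply can serve only a polylogarithmic total weight of any $m$ tests. Hashing allows all of this in dimension about $m^2$.

\subsection{Construction}

Let the graph have vertex set $V$, with $|V|=N$, and let $c\ge3$. By adding isolated vertices, we may assume that $N$ exceeds any fixed computable function of $c$. We do so whenever we say that $N$ is large. An \emph{arc} is an ordered pair of adjacent vertices. A \emph{slot} is a pair $e=(i,j)$ with $1\le i<j\le c$. There are $K=\binom c2$ slots.

Let $\Lambda$ and $m$ be the least powers of two that are at least $2c^2\log N$ and $N^{1/c}$, respectively. Put
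\[
Y=(\Lambda m)^2,\qquad B=2\Lambda m.
\]
We have $c,K\le\Lambda$ and, for large $N$,
\begin{equation}\label{eq:large}
\max\{N^2,\ 2NmY,\ mY^2\}\le2^{\Lambda/2}.
\end{equation}
For each $v\in[m]$ and $t\in[\Lambda]$, choose independent uniformly random functions
\[
g_v:V\to[Y],\qquad H_{v,t}:[Y]^2\to[B].
\]
We apply $g_v$ to an arc by applying it to both endpoints.

The coordinates are the tuples $(v,e,t,\beta)$ with $v\in[m]$, $e$ a slot, $t\in[\Lambda]$ and $\beta\in[B]$. Thus
\begin{equation}\label{eq:dim}
m\le d=mK\Lambda B\le2\Lambda^3m^2.
\end{equation}
Write $\one$ for the all-ones vector.

\para{Tests} A test is a tuple $\gamma=(v,y_1,\dots,y_c)\in[m]\times[Y]^c$. Let $\mathbf a_\gamma$ be the indicator vector of the coordinates
\[
\bigl(v,(i,j),t,H_{v,t}(y_i,y_j)\bigr),\qquad i<j,\ t\in[\Lambda].
\]
The corresponding data point is $\one-\mathbf a_\gamma/2$.

\para{Suppliers} A supplier is a triple $f=(e,z,z')$, where $e$ is a slot and $(z,z')$ is an arc. Let $\mathbf b_f$ be the indicator vector of the $m\Lambda$ coordinates
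\[
\bigl(v,e,t,H_{v,t}(g_v(z),g_v(z'))\bigr),\qquad v\in[m],\ t\in[\Lambda].
\]
The corresponding data point is $(1-1/B)\one+\mathbf b_f$.

The dataset $D$ consists of these points, with duplicates identified. The budget $k$ is $m$ plus the number of distinct supplier points. For large $N$, we have $d\le N$ and
\[
k\le n\le mY^c+KN^2\le\bigl(m(2\Lambda)^{2c}+K\bigr)N^2\le N^3.
\]
In particular, $\log^*k\le(\log N)/c\le\log d$.

\subsection{Properties of the Construction}

For a set $T$ of arcs, call $(v,y,y')$ a \emph{false positive} if $(y,y')\notin g_v(T)$ but $H_{v,t}(y,y')\in H_{v,t}(g_v(T))$ for every $t$.

\begin{lemma}\label{lem:hash}
With probability at least $0.99$, both of the following hold.

(H1) For every $T\subseteq V$ and every $Q\subseteq[m]\times[Y]$ with $|Q|\le\Lambda m$,
\[
\sum_{(v,y)\in Q}\max\bigl\{|T\cap g_v^{-1}(y)|-1,\ 0\bigr\}\le\Lambda|T|.
\]

(H2) Every set $T$ of at most $\Lambda m$ arcs has at most $\Lambda|T|$ false positives.
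\end{lemma}

\begin{proof}
Both claims are trivial for $T=\emptyset$, so let $|T|=\tau\ge1$. By the Chernoff bound and $\Lambda\ge6$, a sum of independent indicators with mean at most $\tau$ exceeds $\Lambda\tau$ with probability at most $2^{-\Lambda\tau}$.

For (H1) with $\tau\le\Lambda m$, the sum is at most $\sum_v(\tau-|g_v(T)|)$, whatever $Q$ is. Reveal the $m\tau$ values $g_v(z)$, $z\in T$, one at a time. Each repeats an earlier value of the same function with conditional probability at most $\tau/Y\le1/m$. So the sum is stochastically dominated by a binomial variable with mean $\tau$. There are at most $N^\tau$ choices of $T$.

For (H1) with $\tau>\Lambda m$, fix $Q$ as well. The sum is at most the number of pairs $(v,z)\in[m]\times T$ with $(v,g_v(z))\in Q$. This is a sum of independent indicators with mean $\tau|Q|/Y\le\tau$. There are at most $N^\tau(mY+1)^{\Lambda m}\le(2NmY)^\tau$ choices of $(T,Q)$.

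For (H2), condition on all $g_v$ and on the values of each $H_{v,t}$ on $g_v(T)$. Each remaining triple is a false positive independently, with probability at most $(\tau/B)^\Lambda\le2^{-\Lambda}$. The mean number is at most $mY^22^{-\Lambda}\le1$. There are at most $N^{2\tau}$ choices of $T$.

By~\eqref{eq:large}, the total failure probability is at most $2\sum_{\tau\ge1}2^{-\Lambda\tau/2}<0.01$.
\end{proof}

\begin{lemma}\label{lem:sound}
Assume that (H1) and (H2) hold and that the graph has no $c$-clique. Let $\xi$ be a nonnegative weighting of at most $m$ tests, and let $\mu$ be a nonnegative weighting of the suppliers with total weight at most $1$. If
\begin{equation}\label{eq:supply}
\sum_\gamma\xi_\gamma\mathbf a_\gamma\le\sum_f\mu_f\mathbf b_f+\frac1{2B}\one,
\end{equation}
then $\sum_\gamma\xi_\gamma\le6\Lambda^4$.
\end{lemma}

\begin{proof}
A \emph{cell} is a tuple $(v,e,y,y')$. The test $(v,y_1,\dots,y_c)$ \emph{uses} the $K$ cells $(v,(i,j),y_i,y_j)$. The \emph{demand} of a cell is the $\xi$-weight of the tests that use it. Its \emph{backing} is the $\mu$-weight of the suppliers $(e,z,z')$ with $g_v(z)=y$ and $g_v(z')=y'$. A cell is \emph{weak} if its demand exceeds $8\Lambda$ times its backing.

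\emph{Step 1: tests that use a weak cell.} Fix a slot $e$. At most $m$ of its cells have positive demand, so those with demand at most $1/m$ contribute at most $1$. By~\eqref{eq:supply}, no demand exceeds $2$.

For $M\in\{1,2,4,\dots,m\}$, consider the weak cells of slot $e$ with demand in $(1/M,2/M]$. Form a random set $T$ of arcs in $\Lambda M$ independent trials. Each trial returns $(z,z')$ with probability $\mu_{(e,z,z')}$, and returns nothing with the remaining probability.

Let $(v,e,y,y')$ be one of these cells. By~\eqref{eq:supply}, each of the $\Lambda$ coordinates $(v,e,t,H_{v,t}(y,y'))$ is supplied with $\mu$-weight at least $1/M-1/(2B)\ge1/(2M)$. Hence $H_{v,t}(y,y')\in H_{v,t}(g_v(T))$ for all $t$, except with probability at most $\Lambda\exp(-\Lambda/2)\le1/4$. On the other hand, the backing of the cell is below $1/(4\Lambda M)$, so $(y,y')\in g_v(T)$ with probability at most $1/4$. Thus $(v,y,y')$ is a false positive with probability at least $1/2$.

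By (H2), there are never more than $\Lambda^2M$ false positives. So there are at most $2\Lambda^2M$ such cells, with total demand at most $4\Lambda^2$. There are at most $\Lambda$ values of $M$ and at most $\Lambda$ slots. The tests that use a weak cell therefore have total weight at most $\Lambda(4\Lambda^3+1)\le5\Lambda^4$.

\emph{Step 2: the other tests.} For a vertex $z$, let $\nu(z)$ be the $\mu$-weight of the suppliers that have $z$ as an endpoint. Then $\nu(V)\le2$. In each nonempty class $g_v^{-1}(y)$, choose a vertex of largest $\nu$ as its \emph{leader}, and let $E_{v,y}$ be the set of its other vertices. For an empty class, put $E_{v,y}=\emptyset$.

Let $Q$ consist of all pairs $(v,y_i)$ that occur in tests of positive weight. Then $|Q|\le cm\le\Lambda m$. For $\delta\ge0$, put $T_\delta=\{z:\nu(z)>\delta\}$. If $T_\delta$ meets a class, it contains the leader of that class. Hence (H1) gives
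\begin{align}
\sum_{(v,y)\in Q}\nu(E_{v,y})
&=\int_0^\infty\sum_{(v,y)\in Q}|T_\delta\cap E_{v,y}|\,\mathrm d\delta\notag\\
&\le\Lambda\int_0^\infty|T_\delta|\,\mathrm d\delta\le2\Lambda.\label{eq:leaders}
\end{align}

Consider a test $(v,y_1,\dots,y_c)$ of positive weight that uses no weak cell. Its cells have positive backing, so its $c$ classes are nonempty. Their leaders do not form a $c$-clique. Hence, for some $i<j$, the leaders of the classes of $y_i$ and $y_j$ do not form an arc. Charge the test to the cell $(v,(i,j),y_i,y_j)$.

Every supplier that backs this cell has an endpoint in $E_{v,y_i}\cup E_{v,y_j}$. For fixed $v$, a supplier backs only one cell. By~\eqref{eq:leaders}, the charged cells therefore have total backing at most $2\Lambda$. They are not weak, so their total demand is at most $16\Lambda^2$.

The two steps give $\sum_\gamma\xi_\gamma\le5\Lambda^4+16\Lambda^2\le6\Lambda^4$.
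\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that a randomized polynomial-time algorithm achieves ratio $O(\sqrt d/\log^7d)$, with probability at least $2/3$, on all instances with $\log^*k\le\log d$. Then \textsc{Clique} has a bounded-error randomized algorithm with running time $\psi(c)N^{O(1)}$, for a computable function $\psi$.
\end{theorem}

\begin{proof}
Construct $(D,k)$ as above, and set
\[
\rho=\frac K{2mB},\qquad\eta=\frac m{25\Lambda^5}\,\rho=\frac K{50\Lambda^5B}.
\]
By~\eqref{eq:dim}, the assumed ratio on this instance is
\[
\alpha=O\bigl(m\Lambda^{3/2}c^7/\log^7N\bigr).
\]
Since $\Lambda\le4c^2\log N$ and $m\ge N^{1/c}$, we have $(\alpha+1)\rho\le\eta$ for large $N$.

Run the algorithm to obtain $S$. Accept if and only if
\begin{enumerate}
\item[(i)] $S$ contains at most $m$ test points, and
\item[(ii)] some point of $\conv(S)$ is at least $(1-\eta)\one$.
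\end{enumerate}
Condition (ii) is an LP. Including the padding of the graph, the total time is $\psi(c)N^{O(1)}$.

\emph{The graph has a clique $z_1,\dots,z_c$.} Take the $m$ tests $(v,g_v(z_1),\dots,g_v(z_c))$ and the $K$ suppliers $((i,j),z_i,z_j)$. The vectors $\mathbf a$ of these tests have the same sum as the vectors $\mathbf b$ of these suppliers. Give each test weight $2/(2m+K)$ and each supplier weight $1/(2m+K)$. The resulting convex combination is
\begin{equation}\label{eq:ideal}
\Bigl(1-\frac K{(2m+K)B}\Bigr)\one\ge(1-\rho)\one.
\end{equation}
Every test point is at most $\one$. By Lemma~\ref{lem:basic}(a), these $m$ tests together with all suppliers have regret at most $\rho$. So with probability at least $2/3$, we have $R(S)\le\alpha\rho$.

In that event, $S$ contains every supplier point. Indeed, consider the utility that averages the coordinates in the support of $\mathbf b_f$. The point of $f$ has utility $2-1/B$, and every other point has utility smaller by at least $1/(m\Lambda)$. Omitting $f$ would cause regret at least $1/(2m\Lambda)>\eta$. The budget now gives (i). By Lemma~\ref{lem:basic}(a) and~\eqref{eq:ideal}, some point of $\conv(S)$ is at least $(1-\alpha\rho)(1-\rho)\one$. This gives (ii).

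\emph{The graph has no $c$-clique.} Assume (H1) and (H2), and suppose that $S$ satisfies (i) and (ii). Let $\lambda_\gamma$ and $\theta_f$ be the weights of the convex combination in (ii), with one test or supplier chosen to represent each point. Put $\bar\theta=\sum_f\theta_f$. Then
\begin{equation}\label{eq:no}
\frac12\sum_\gamma\lambda_\gamma\mathbf a_\gamma\le\sum_f\theta_f\mathbf b_f+\Bigl(\eta-\frac{\bar\theta}B\Bigr)\one.
\end{equation}
The coordinates of each $\mathbf b_f$ have average $1/(KB)$. Averaging~\eqref{eq:no} over the coordinates gives $\bar\theta(1-1/K)\le B\eta$. Therefore
\[
\bar\theta\le\Theta:=2B\eta\le\frac1{25\Lambda^4}.
\]
Put $\xi=\lambda/(2\Theta)$ and $\mu=\theta/\Theta$. By (i) and~\eqref{eq:no}, they satisfy the hypotheses of Lemma~\ref{lem:sound}. However,
\[
\sum_\gamma\xi_\gamma=\frac{1-\bar\theta}{2\Theta}\ge\frac1{4\Theta}>6\Lambda^4,
\]
a contradiction. So we accept with probability at most $0.01$.
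\end{proof}

\section{Related Work}\label{sec:rel}

Regret minimization was introduced in~\cite{nanongkai} and is surveyed in~\cite{survey}. It is solvable in polynomial time for $d=2$ and NP-hard for $d\ge3$~\cite{chester,cao}. Worst-case regret bounds appear in~\cite{cao,agarwal,sphere}, and additive guarantees based on discretization appear in~\cite{asudeh}. Agarwal et al.~\cite{agarwal} compare with $\OPT$ at the cost of a larger output, in the tradition of polytope approximation by hitting sets~\cite{clarkson93,bg}. They also show that if regret is measured against the second best point, deciding whether it can be zero is NP-hard. Theorem~\ref{thm:upper} therefore cannot be expected to extend to that variant.

Zheng et al.~\cite{zheng} study approximation ratios for happiness. Luenam et al.~\cite{luenam} show that happiness is NP-hard to approximate within any finite factor when $d$ is unbounded. That gap arises when happiness is close to $0$, whereas a large gap for regret requires happiness close to $1$.

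The closest algorithmic work concerns asymmetric $k$-center. Panigrahy and Vishwanathan~\cite{pv} obtained ratio $O(\log^*n)$, Archer~\cite{archer} obtained $O(\log^*k)$, and Chuzhoy et al.~\cite{chuzhoy} proved a matching lower bound. Diakonikolas and Yannakakis~\cite{dy} applied these algorithms to the choice of $k$ Pareto points, where each omitted point must be approximately dominated by a single selected point. We take from this line the plan of preselecting centers and then covering recursively. Domination by mixtures requires the additional ingredients of Section~\ref{sec:alg}: constraint~\eqref{eq:strong}, the two random walks, and Lemma~\ref{lem:sqrt}.

Our lower bound checks consistency through short random fingerprints, as do the distributed PCPs of Abboud et al.~\cite{arw} and the parameterized reductions of Karthik et al.~\cite{klm}. Its second layer of hashing follows Bloom filters~\cite{bloom} and count-min sketches~\cite{cm}. Lemma~\ref{lem:sound} shows that these checks remain sound against fractional mixtures of edges in dimension nearly $m^2$, which is what yields the exponent $1/2$.

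\section{Conclusion}\label{sec:conc}

A $k$-regret minimization query can be answered in polynomial time, within its budget, with regret $O(\sqrt d\log d+\log^*k)$ times the optimum. Under a standard assumption of parameterized complexity, the dependence on $d$ is optimal up to a polylogarithmic factor.

The results are theoretical. The constants are large, the LPs have $O(n^2)$ variables, and we have not evaluated the algorithm experimentally. We have not determined the exact power of $\log d$, whether the term $\log^*k$ is needed in fixed dimension, or whether the lower bound holds assuming only $\mathrm P\ne\mathrm{NP}$.

\begin{thebibliography}{99}
\bibitem{nanongkai} D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, and J. Xu, ``Regret-minimizing representative databases,'' \emph{PVLDB}, vol. 3, 2010.
\bibitem{cao} W. Cao, J. Li, H. Wang, K. Wang, R. Wang, R. C.-W. Wong, and W. Zhan, ``$k$-regret minimizing set: Efficient algorithms and hardness,'' in \emph{ICDT}, 2017.
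\bibitem{agarwal} P. K. Agarwal, N. Kumar, S. Sintos, and S. Suri, ``Efficient algorithms for $k$-regret minimizing sets,'' in \emph{SEA}, 2017. arXiv:1702.01446.
\bibitem{sphere} M. Xie, R. C.-W. Wong, J. Li, C. Long, and A. Lall, ``Efficient $k$-regret query algorithm with restriction-free bound for any dimensionality,'' in \emph{SIGMOD}, 2018.
\bibitem{zheng} J. Zheng, Q. Dong, X. Wang, Y. Zhang, W. Ma, and Y. Ma, ``Efficient processing of $k$-regret minimization queries with theoretical guarantees,'' arXiv:2103.11630, 2021.
\bibitem{pv} R. Panigrahy and S. Vishwanathan, ``An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem,'' \emph{J. Algorithms}, vol. 27, 1998.
\bibitem{clarkson95} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{gw} B. G\"artner and E. Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol. 25, 2001.
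\bibitem{hlo} S. Hayakawa, T. Lyons, and H. Oberhauser, ``Estimating the probability that a given vector is in the convex hull of a random sample,'' arXiv:2101.04250, 2021.
\bibitem{archer} A. Archer, ``Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem,'' in \emph{IPCO}, 2001.
\bibitem{hw} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.
\bibitem{df} R. G. Downey and M. R. Fellows, ``Fixed-parameter tractability and completeness II: On completeness for W[1],'' \emph{Theoret. Comput. Sci.}, vol. 141, 1995.
\bibitem{chkx} J. Chen, X. Huang, I. A. Kanj, and G. Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 72, 2006.
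\bibitem{survey} M. Xie, R. C.-W. Wong, and A. Lall, ``An experimental survey of regret minimization query and variants: Bridging the best worlds between top-$k$ query and skyline query,'' \emph{VLDB J.}, vol. 29, 2020.
\bibitem{chester} S. Chester, A. Thomo, S. Venkatesh, and S. Whitesides, ``Computing $k$-regret minimizing sets,'' \emph{PVLDB}, vol. 7, 2014.
\bibitem{asudeh} A. Asudeh, A. Nazi, N. Zhang, and G. Das, ``Efficient computation of regret-ratio minimizing set: A compact maxima representative,'' in \emph{SIGMOD}, 2017.
\bibitem{clarkson93} K. L. Clarkson, ``Algorithms for polytope covering and approximation,'' in \emph{WADS}, 1993.
\bibitem{bg} H. Br\"onnimann and M. T. Goodrich, ``Almost optimal set covers in finite VC-dimension,'' \emph{Discrete Comput. Geom.}, vol. 14, 1995.
\bibitem{luenam} P. Luenam, Y. P. Chen, and R. C.-W. Wong, ``Approximating regret minimizing sets: A happiness perspective,'' arXiv:2102.03578, 2021.
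\bibitem{chuzhoy} J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor, ``Asymmetric $k$-center is $\log^*n$-hard to approximate,'' \emph{J. ACM}, vol. 52, 2005.
\bibitem{dy} I. Diakonikolas and M. Yannakakis, ``Small approximate Pareto sets for biobjective shortest paths and other problems,'' \emph{SIAM J. Comput.}, vol. 39, 2009.
\bibitem{arw} A. Abboud, A. Rubinstein, and R. Williams, ``Distributed PCP theorems for hardness of approximation in P,'' in \emph{FOCS}, 2017.
\bibitem{klm} Karthik C. S., B. Laekhanukit, and P. Manurangsi, ``On the parameterized complexity of approximating dominating set,'' \emph{J. ACM}, vol. 66, 2019.
\bibitem{bloom} B. H. Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' \emph{Commun. ACM}, vol. 13, 1970.
\bibitem{cm} G. Cormode and S. Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' \emph{J. Algorithms}, vol. 55, 2005.
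\end{thebibliography}

\end{document}
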